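# Beyond the 1/T Rate with Intrinsically Private Zeroth-Order Estimates: Support Geometry, Convergence, and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Tang showed that a ball-uniform zeroth-order gradient estimator is differentially private without added noise, provided that adjacent objectives have relatively close gradients. They also proved a mean squared error of $O(d/(NT))$ for smooth strongly convex problems with $N$ agents, dimension $d$ and $T$ rounds. We determine how far this rate can be improved with the same estimator. Let $d,N\ge2$, fix the curvature and heterogeneity bounds with condition number at least $3/2$, and let $T$ exceed an explicit transient. Among protocols that access the objectives only through $T$ such estimates per agent, the minimax mean squared error is

$$\Theta\left(\frac{1}{N\,T^2\min\{d,\ln(T/d)\}^2}\right).$$

This rate is attained by a decentralized algorithm that fits the smallest ball through the origin to a batch of estimates. With the directional-derivative form of the estimator, for which privacy was proved, the algorithm keeps the original privacy guarantee. We also show that Gaussian directions cannot beat order $1/(NdT)$, and that no estimator with the same single-round privacy guarantee can improve the exponent $2$.

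## I. Introduction

In distributed zeroth-order optimization, agents minimize the average of their local objectives using function values and messages to neighbors. The usual method inserts a randomized gradient estimate into a first-order iteration. For smooth strongly convex objectives with different minimizers, decentralized gradient descent of this kind has mean squared error $O(1/T)$ [1]–[3].

The randomness of the estimate may also protect the objectives. Gupta et al. [4] showed that it does not do so for unrestricted adjacent objectives, while Hu et al. [5] proved privacy of Wishart projections for nearly aligned vectors. Wang and Tang [1] studied directions drawn uniformly from the unit ball. The estimate then fills a solid ball determined by the gradient, which yields differential privacy when adjacent gradients are relatively close. They regard the choice among the usual sampling laws as decisive for privacy but largely immaterial for optimization.

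Their privacy analysis covers the entire list of estimates, so any processing of that list is equally private. Gradient descent only averages the estimates. Since the privacy budget limits their number, it is natural to ask how much accuracy they can supply.

Averaging is known to be wasteful when the noise has a sharp edge. Consistent reconstruction and related linear programs attain squared error of order $k^{-2}$ from $k$ linear measurements with uniform noise [6]–[8]; see also [9]. We take this idea from that literature. There the noise width is fixed. Here it is proportional to the unknown measurement, which changes the rate. We must also handle adaptive queries and the accumulation of bias across agents. Our contributions are as follows; throughout, $d\ge2$.

- **Estimation.** From $k$ estimates of one gradient, with $k$ at least a constant multiple of $d$, the optimal relative root mean squared error has order
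$$s_k:=\frac{1}{k\min\{d,\ln(k/d)\}}.$$
Our estimator is unbiased up to a scalar common to all agents.

- **Optimization.** For a fixed condition number, a decentralized algorithm built on this estimator has mean squared error $O(s_T^2/N)$ after a transient. This holds for directional derivatives, and for finite differences with polynomially small radii. In the first case the privacy guarantee of [1] applies unchanged.

- **Lower bounds.** For $N\ge2$, $T\ge3d$ and condition number at least $3/2$, no protocol using these estimates beats order $s_T^2/N$, even with a central coordinator. We also prove lower bounds for Gaussian directions and for every estimator satisfying the single-round guarantee of [1].

*Notation.* Norms are Euclidean, and $e_1$ is the first basis vector. The letters $c,C$ denote positive absolute constants that may change between occurrences. We write $\nu=d/2$.

## II. Problem Formulation and Preliminaries

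### A. Problem Formulation

We use the offline setting of [1]. The agents seek the minimizer $x^\star$ of $f=\frac1N\sum_{i=1}^Nf_i$ on $\mathbb R^d$.

**Assumption 1.** The weight matrix $P$ is symmetric, doubly stochastic and supported on the communication graph, and $\sigma:=\|P-\frac1N\mathbf 1\mathbf 1^\top\|_2<1$.

**Assumption 2.** Every $f_i$ is $\mu$-strongly convex and $L$-smooth, and $\frac1N\sum_i\|\nabla f_i(x^\star)\|^2\le\zeta^2$.

Put $\kappa=L/\mu$. One may take $\zeta^2=2L\mathcal H_f$, where $\mathcal H_f=\frac1N\sum_i(f_i(x^\star)-\min f_i)$. With this choice, the leading term of [1, Theorem 2] has order $d\zeta^2/(\mu^2NT)$.

### B. Preliminaries on Zeroth-Order Estimates

Let $u=\varrho v$ be uniform in the unit ball. Then $v$ is uniform on the unit sphere, $\varrho$ is independent of $v$, and $\mathbb P(\varrho^2\le z)=z^\nu$ for $z\in[0,1]$. At a point $x$ with $g=\nabla f_i(x)$, the unnormalized directional-derivative and finite-difference estimates are

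$$Y=(u^\top g)u=\varrho^2(v^\top g)v,\qquad Y^\beta=\frac{f_i(x+\beta u)-f_i(x-\beta u)}{2\beta}\,u.$$

They coincide on quadratics. We set $Y^0=Y$ and write $\mathsf P_g$ for its law.

For orthonormal $w,w'$, the ratio $v^\top w'/v^\top w$ is standard Cauchy. We also have

$$\mathbb P\big(\sqrt{d-1}\,|v^\top w|\le t\big)\le t\qquad(t\ge0).\tag{1}$$

Indeed, for $d\ge3$ the density of $v^\top w$ is at most $\sqrt{(d-1)/(2\pi)}$. For $d=2$ and $t\le1$, the probability equals $\frac2\pi\arcsin t$.

**Definition 1.** An *oracle* is a Markov kernel $g\mapsto\mathsf Q_g$. In each of the $T$ rounds of a *$T$-query protocol*, every agent chooses a point $x$ and receives a fresh sample from $\mathsf Q_{\nabla f_i(x)}$. The point may depend on a public seed and on all earlier answers to all agents. The *transcript* $\Pi$ consists of the seed and the answers. The output is any measurable function of $\Pi$.

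The *ball oracle* is $\mathsf Q_g=\mathsf P_g$; a protocol receives $Y$ but not $u$. The limit form of the algorithm in [1] is such a protocol, and its eavesdropper can compute every answer from the broadcasts.

### C. Preliminaries on Differential Privacy

Let $\widetilde D(g,g')=2\|g-g'\|/\|g+g'\|$, with $\widetilde D(g,g)=0$. As in [1], adjacent instances differ at one agent, whose two objectives satisfy $\widetilde D(\nabla f_i(x),\nabla f_i'(x))\le\chi$ at every $x$.

Theorem 3 of [1] states that the ball oracle has the following property. Whenever $\widetilde D(g,g')\le\chi<2\tanh(\epsilon/d)$, every event $A$ satisfies

$$\mathsf Q_g(A)\le e^\epsilon\mathsf Q_{g'}(A)+\delta_{\rm step}(\epsilon;\chi),\tag{2}$$

where

$$\delta_{\rm step}(\epsilon;\chi)=\frac1\pi\arcsin\frac{\chi}{2\tanh(\epsilon/d)}+\frac{4\chi}{\pi(4-\chi^2)}+\frac{d\chi}2\Big(1+\frac1\pi\ln\frac{2+\chi}\chi\Big).$$

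## III. The Support-Fitting Algorithm

### A. Design of the Gradient Estimator

A vector $Y$ lies in the ball with diameter $[0,h]$ exactly when $h^\top Y\ge\|Y\|^2$. This always holds for $h=g$. The next lemma shows how often a wrong direction is contradicted. Put $\varphi(b)=b\ln(1+1/b)$, which increases from $0$ to $1$.

**Lemma 1.** Let $0<\|h\|\le\|g\|$, and let $\theta$ be the angle between $h$ and $g$. Then

$$V(h):=\mathsf P_g\big(h^\top Y<\|Y\|^2\big)\ge\frac{\varphi(d\theta/\pi)}{e\pi}.$$

For small $\theta$, this bound has order $d\theta\ln(1/(d\theta))$. The logarithm comes from directions nearly orthogonal to $g$, which give almost noiseless constraints. The same Cauchy tail produces the logarithm in $\delta_{\rm step}$. The length of $g$ receives no such gain, so we estimate it separately.

Given $Y_1,\dots,Y_{2k}$ with $k\ge3d$, define $\hat g$ in three steps.

1. Find the smallest ball with diameter $[0,h]$ containing the first $k$ estimates:
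$$\hat h=\operatorname{argmin}\{\|h\|:\ h^\top Y_t\ge\|Y_t\|^2\text{ for all }t\le k\}.\tag{3}$$
If (3) is infeasible or $\hat h=0$, return $\hat g=0$. Otherwise put $\hat w=\hat h/\|\hat h\|$.

2. For $t>k$, put $U_t=\|Y_t\|^2/|\hat w^\top Y_t|$ if $|\hat w^\top Y_t|\ge\|Y_t\|/(2\sqrt{d-1})>0$. Otherwise put $U_t=0$.

3. Let $\hat n$ be the $j$th largest $U_t$, where $j=\lceil d/\ln(k/d)\rceil$. Return $\hat g=\hat n\hat w$.

**Theorem 1.** There are absolute constants $C_0,C$ such that, for $k\ge C_0d$ and independent $Y_t\sim\mathsf P_g$,

$$\mathbb E\|\hat g-g\|^2\le Cs_k^2\|g\|^2,\qquad\mathbb E\hat g=\omega_kg.$$

The scalar $\omega_k$ depends only on $k$ and $d$.

Both results are proved in Appendix A. The agents need not know $\omega_k$. When they use the same $k$, it only rescales the step size, and their remaining errors average out.

### B. The Algorithm

We combine this estimator with growing batches [11] and repeated consensus steps [12]. For a sufficiently large absolute constant $C_1$, set

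$$k_0=\Big\lceil C_1\max\Big\{d,\ \sqrt\kappa,\ \frac1{1-\sigma}\ln\frac{eN\kappa}{1-\sigma}\Big\}\Big\rceil,$$

$$M_0=\Big\lfloor\frac T{6k_0}\Big\rfloor,\qquad k_m=\Big\lceil k_0\exp\frac{(m-M_0)_+}{64\kappa}\Big\rceil.$$

Let $M$ be the largest integer with $3\sum_{m<M}k_m\le T$.

**Algorithm 1.** All agents start from a common point $x^0$. For $m=0,\dots,M-1$, agent $i$ does the following.

1. **Query:** Spend $2k_m$ rounds collecting estimates $Y^{\beta_m}$ at $x_i^m$, and compute $\hat g_i$ from them.
2. **Update:** Set $z_i=x_i^m-\hat g_i/(2L)$.
3. **Communicate:** Spend $k_m$ rounds on the step $z_i\leftarrow\sum_lP_{il}z_l$. Call the result $x_i^{m+1}$.

The algorithm takes at most $T$ rounds, each with at most one estimate and one broadcast per agent.

## IV. Convergence and Privacy Guarantees

### A. Convergence under Strong Convexity and Smoothness

**Theorem 2.** Suppose Assumptions 1 and 2 hold and $T\ge C\kappa k_0$ for a sufficiently large absolute constant $C$. Run Algorithm 1 with directional derivatives ($\beta_m=0$), or with any radii $0<\beta_m\le\zeta/(LN^2k_m^{18})$. Then

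$$\frac1N\sum_i\mathbb E\|x_i^M-x^\star\|^2\le e^{-T/(96\kappa k_0)}\|x^0-x^\star\|^2+\frac{C\kappa\,\zeta^2}{\mu^2NT^2\min\{d,\ln(T/(\kappa d))\}^2}.$$

The proof is in Appendix B. We have not optimized the exponent $18$. Compared with [1, Theorem 2], the leading term decays at least as $T^{-2}$, has no factor $d$, and keeps the linear speedup in $N$.

### B. Privacy

**Corollary 1.** Let $\chi<2\tanh(\epsilon_0/d)$ and $\widehat\delta\in(0,1)$. For the adjacency of Section II-C, the transcript of every $T$-query protocol for the ball oracle is $(\epsilon_{\rm off},\delta_{\rm off})$-differentially private, where

$$\epsilon_{\rm off}=\min\Big\{T\epsilon_0,\ \epsilon_0\sqrt{2T\ln(1/\widehat\delta)}+T\epsilon_0(e^{\epsilon_0}-1)\Big\},$$

$$\delta_{\rm off}=\min\{1,\ T\delta_{\rm step}(\epsilon_0;\chi)+\widehat\delta\}.$$

In particular, this holds for all broadcasts of Algorithm 1 with $\beta_m=0$.

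*Proof.* This is the argument of [1, Theorem 5]. Given the earlier transcript, both instances are queried at the same points. Only one of the independent answers changes its law, and (2) applies to it. Adaptive composition [13, Theorems 3.16 and 3.20] gives the stated parameters. The broadcasts are functions of the transcript. ∎

These are exactly the parameters of [1, Theorem 5]. As there, they deteriorate with $T$, and no privacy is claimed for finite differences.

## V. Lower Bounds

Distinct laws $\mathsf P_g$ have different supports, so their relative entropy can be infinite. We instead compare all nearby laws with one reference law.

**Lemma 2.** For $g_0\in\mathbb R^d$ and $0<s\le1/d$, there is a probability law $\mathsf R_{g_0}$ such that

$$\mathrm{KL}(\mathsf P_g\,\|\,\mathsf R_{g_0})\le C\,ds\ln\frac e{ds}\qquad\text{whenever }\|g-g_0\|\le s\|g_0\|.$$

**Theorem 3.** Let $d,N\ge2$, $L\ge3\mu/2$, $\zeta>0$ and $T\ge3d$. For every $T$-query protocol with output $\hat x$, there are quadratic objectives satisfying Assumption 2 and $\|x^\star\|\le\zeta/\mu$ such that

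$$\mathbb E\|\hat x-x^\star\|^2\ge c\,\frac{\zeta^2}{\mu^2N}\,\Psi,$$

where

1. $\Psi=s_T^2$ for the ball oracle;
2. $\Psi=1/(dT)$ for the oracle $(u^\top g)u$ with $u\sim\mathcal N(0,I_d)$;
3. $\Psi=1/(dT^2\ln^2(dT))$ for any oracle that satisfies (2) for all admissible $\epsilon$ and $\chi$.

The proofs are in Appendices C and D. Since the objectives are quadratic, parts 1 and 2 also cover finite differences of any radius.

**Corollary 2.** Let $d,N\ge2$, $\kappa\ge3/2$, $\zeta>0$ and $T\ge C\kappa k_0\ln(N\kappa k_0)$. Consider instances satisfying Assumptions 1 and 2 with $\|x^\star\|\le\zeta/\mu$. The minimax mean squared error of $T$-query protocols for the ball oracle is $\Theta(\zeta^2s_T^2/(\mu^2N))$, with constants depending only on $\kappa$. Algorithm 1, started at $x^0=0$, attains it.

*Proof.* The condition on $T$ gives $e^{-T/(96\kappa k_0)}\le1/(NT^4)\le s_T^2/N$. It also gives $\ln(T/d)\le(1+\ln\kappa)\ln(T/(\kappa d))$. Apply Theorems 2 and 3. ∎

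**Remark 1.** The three sampling laws compared in [1] permit different rates. Sphere-uniform estimates reveal a gradient exactly after $d$ queries [1, Section VI], so they allow geometric convergence but give no privacy. Ball-uniform estimates allow order $T^{-2}$ in fixed dimension. Gaussian estimates allow nothing faster than $T^{-1}$.

**Remark 2.** Theorem 1 is also optimal for reconstructing one gradient. Appendix C shows that every estimator based on $k\ge3d$ samples from $\mathsf P_g$ has $\mathbb E\|\hat g-g\|^2\ge cs_k^2\|g\|^2$ for some $g\ne0$.

## VI. Conclusion

The edge of the ball-uniform support prevents pure differential privacy [1], but it also permits convergence much faster than averaging provides. We found the optimal dependence on $T$, $d$ and $N$ for a fixed condition number, at an unchanged privacy guarantee.

Two gaps remain. The upper bound exceeds the lower bound by a factor $\kappa$, apart from the $\kappa$ inside the logarithm. Also, part 3 of Theorem 3 settles the exponent of $T$ for general oracles satisfying (2), but not the dependence on $d$ or the logarithms.

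## Appendix A. Proofs of Lemma 1 and Theorem 1

The case $g=0$ of Theorem 1 is immediate. By scaling, assume $\|g\|=1$.

### Proof of Lemma 1

The event $h^\top Y<\|Y\|^2$ is almost surely the event $v^\top h/v^\top g<\varrho^2$. The ratio equals $\|h\|(\cos\theta+\xi\sin\theta)$, where $\xi$ is standard Cauchy and independent of $\varrho$.

If $\theta>\pi/2$, the event contains $\{\xi\le0\}$. Thus $V(h)\ge1/2$, which suffices.

If $\theta\le\pi/2$, the event contains $\{1+\xi\sin\theta<\varrho^2\}$, because $\|h\|\le1$. The variable $E=-d\ln\varrho$ is standard exponential, and $1-\varrho^2\le2E/d$. Put $b=d\theta/\pi$. Using the symmetry of $\xi$, $\sin\theta\ge2\theta/\pi$ and $\arctan y\ge y/(1+y)$, we obtain

$$V(h)\ge\mathbb P(b\xi>E)\ge\int_0^1e^{-t}\frac b{\pi(b+t)}\,dt\ge\frac{\varphi(b)}{e\pi}.\qquad∎$$

### Proof of Theorem 1

We use the following theorem of Campi and Garatti.

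**Lemma 3** ([10])**.** Let $\mathcal X\subseteq\mathbb R^n$ be closed and convex, with closed convex subsets $\mathcal X_y$ indexed by a random parameter $y$. Suppose every finite intersection of these sets has nonempty interior, and a given linear function has a unique minimizer on it. Let $\hat z$ be the minimizer for $k$ independent parameters, and let $V(z)=\mathbb P(z\notin\mathcal X_y)$. Then

$$\mathbb P(V(\hat z)>p)\le\mathbb P(\mathrm{Bin}(k,p)\le n-1).$$

We also use the Chernoff bound $\mathbb P(\mathrm{Bin}(k,p)\le kp/2)\le e^{-kp/8}$. Put $\ell=\ln(k/d)\ge1$ and $\alpha=1/(k\ell)$. Then $k^{-2}\le\alpha\le s_k$. Let $\theta$ be the angle between $\hat w$ and $g$.

**Step I: Direction.** Write (3) as the minimization of $z$ over pairs $(h,z)\in\mathbb R^{d+1}$ with $\|h\|\le z$. The point $(2g,3)$ is strictly feasible, and the minimizer is unique, so Lemma 3 applies. Since $g$ is feasible, $0<\|\hat h\|\le1$ almost surely. Lemma 1 now gives

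$$\mathbb P(\theta>\lambda\alpha)\le\mathbb P(\mathrm{Bin}(k,p_\lambda)\le d),\qquad p_\lambda=\frac{\varphi(b)}{e\pi},\quad b=\frac{d\lambda\alpha}\pi.$$

Let $\lambda\ge1$, and note that $kb=d\lambda/(\pi\ell)$.

- If $\lambda\le\sqrt{k/d}$, then $1/b\ge\sqrt{k/d}$, so $k\varphi(b)\ge d\lambda/(2\pi)$.
- If $\lambda>\sqrt{k/d}$, then $\ell\le2\ln\lambda\le2\sqrt\lambda$. We use $\varphi(b)\ge\frac12\min\{b,1\}$.

In both cases $kp_\lambda\ge c_1\min\{d\sqrt\lambda,k\}$, with $c_1=1/(4e\pi^2)$.

Take $C_0=2/c_1$. For $\lambda\ge C_0^2$ we have $kp_\lambda\ge2d$, and hence

$$\mathbb P(\theta>\lambda\alpha)\le e^{-c_1\sqrt\lambda/8}+e^{-c_1k/8}.$$

Integrating, and using $\theta\le\pi$ and $\alpha\ge k^{-2}$, gives

$$\mathbb E\theta^4\le C\alpha^4.\tag{4}$$

**Step II: Overestimating the length.** Condition on the first $k$ samples. Write $g=\hat w\cos\theta+w'\sin\theta$, with $w'$ a unit vector orthogonal to $\hat w$. Each $U_t$ is distributed as

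$$U=\varrho^2|\cos\theta+\xi\sin\theta|\,\mathbf 1_S,\qquad\xi=\frac{v^\top w'}{v^\top\hat w},\quad S=\Big\{|v^\top\hat w|\ge\frac1{2\sqrt{d-1}}\Big\}.$$

Since $\mathbb E(v^\top w')^4=3/(d(d+2))$, we have $\mathbb E[\xi^4\mathbf 1_S]\le48$. Also $U\le\varrho^2(1+\theta|\xi|)\mathbf 1_S$. The inequality $1-x^\nu\le\nu(1-x)$ therefore gives, for $t>0$,

$$\mathbb P(U>1+t)\le\nu\,\mathbb E\big[\theta|\xi|\,\mathbf 1_{\{\theta|\xi|>t\}}\mathbf 1_S\big]\le\frac{24d\theta^4}{t^3}.$$

Apply Markov's inequality to the number of $U_t$ exceeding $1+t$, and remove the conditioning. By (4) and $j\ge kd\alpha$,

$$\mathbb P(\hat n>1+t)\le\frac{24kd\,\mathbb E\theta^4}{jt^3}\le\frac{C\alpha^3}{t^3}.$$

Thus $\mathbb E(\hat n-1)_+^2\le C\alpha^2$.

**Step III: Underestimating the length.** Let $U'=\varrho^2\mathbf 1_{S\cap\{\xi\ge0\}}$, and let $\hat n'$ be the $j$th largest of its $k$ copies. If $\theta\le\pi/2$, then $U\ge U'\cos\theta$. If $\theta>\pi/2$, then $1-\hat n\le1\le\theta$. In either case,

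$$(1-\hat n)_+\le1-\hat n'+\theta.$$

By (1) and symmetry, $\mathbb P(S,\ \xi\ge0)\ge1/4$. Hence, for $0<t<1$,

$$\mathbb P(U'\ge1-t)\ge\tfrac14\big(1-(1-t)^\nu\big)\ge\tfrac1{12}\min\{dt,1\}.$$

We have $k\ge24d\ge24j$. For $t\ge24j/(kd)$, the Chernoff bound gives

$$\mathbb P(\hat n'<1-t)\le e^{-k\min\{dt,1\}/96}.$$

Since $j/(kd)\le\alpha+1/(kd)\le2s_k$, integration yields $\mathbb E(1-\hat n')^2\le Cs_k^2$.

Finally, $\|\hat g-g\|\le|\hat n-1|+\theta$. The three steps prove the error bound.

**Step IV: Mean.** Both $\mathsf P_g$ and the estimator commute with positive scalings and orthogonal maps. Thus $\mathbb E\hat g$ is fixed by every orthogonal map that fixes $g$, so it is a multiple of $g$. By the same symmetry, the multiple does not depend on $g$. ∎

## Appendix B. Proof of Theorem 2

**Step I: Finite differences.** Fix an agent, a point $x$ with gradient $g$, a batch size $k\ge k_0$ and an admissible radius $\beta$. We claim that the resulting estimate $\hat g^\beta$ satisfies

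$$\begin{aligned}\mathbb E\|\hat g^\beta-g\|^2&\le Cs_k^2(\|g\|^2+\zeta^2),\\ \|\mathbb E\hat g^\beta-\omega_kg\|^2&\le\frac C{Nk^6}(\|g\|^2+\zeta^2).\end{aligned}\tag{5}$$

For $\beta=0$ this follows from Theorem 1. For $\beta>0$, condition on $v$, put $a=v^\top g$, and write $Y^\beta=R(\varrho)v$. Smoothness gives

$$|R(r)-ar^2|\le L\beta r^2,\qquad|R'(r)-2ar|\le2L\beta r.$$

Suppose $\iota=L\beta/|a|<1$, and take $a>0$ by symmetry. On $(0,a(1-\iota))$, the densities of $R(\varrho)$ and $a\varrho^2$ are both at least $\nu z^{\nu-1}/(a(1+\iota))^\nu$. Their overlap is therefore at least

$$\Big(\frac{1-\iota}{1+\iota}\Big)^\nu\ge1-d\iota.$$

Thus, for every $v$, the conditional total variation distance is at most $\min\{1,d\iota\}\le\sqrt{d\iota}$. Averaging with (1) bounds the distance between the laws of $Y^\beta$ and $Y$ by $2d\sqrt{L\beta/\|g\|}$.

By construction, both $\hat g^\beta$ and $\hat g$ have norm at most $2\sqrt d(\|g\|+L\beta)$. Coupling the $2k$ samples gives

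$$\mathbb E\|\hat g^\beta-\hat g\|^2\le16d(\|g\|+L\beta)^2\min\Big\{1,\ 4kd\sqrt{L\beta/\|g\|}\Big\}.$$

Consider separately $\|g\|\le L\beta$ and $\|g\|>L\beta$. In both cases the right side is at most

$$256k^3\sqrt{L\beta/\zeta}\,(\|g\|^2+\zeta^2)\le\frac{256}{Nk^6}(\|g\|^2+\zeta^2).$$

Together with Theorem 1, this proves (5).

**Step II: Recursions.** Put $\gamma=1/(4\kappa)$ and $\bar x^m=\frac1N\sum_ix_i^m$. Define

$$A_m=\mathbb E\|\bar x^m-x^\star\|^2,\qquad D_m=\frac1N\sum_i\mathbb E\|x_i^m-\bar x^m\|^2,$$

and $H_m=\zeta^2/L^2+A_m+D_m$. Smoothness gives

$$\frac1N\sum_i\mathbb E\big(\|\nabla f_i(x_i^m)\|^2+\zeta^2\big)\le3L^2H_m.$$

Write $k=k_m$. Since $|\omega_k-1|\le Cs_k$, a large $C_1$ ensures

$$\omega_k\in[\tfrac12,\tfrac32],\qquad\frac1\gamma\le k^2,\qquad\frac{\sigma^{2k}}\gamma\le\frac1{Nk^4}\le\frac{s_k^2}N.\tag{6}$$

For the last condition, put $y=k(1-\sigma)$. Then $\sigma^{2k}\le e^{-2y}$ and $y^4\le e^{y+2}$, so $y\ge4\ln\frac{eN\kappa}{1-\sigma}$ suffices.

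Consensus steps preserve the average. The map $x\mapsto x-\frac{\omega_k}{2L}\nabla f(x)$ contracts by the factor $1-\gamma$. The conditional mean of $\bar x^{m+1}$ differs from the image of $\bar x^m$ by two terms:

- a disagreement term, with mean square at most $D_m$;
- a bias term, with mean square at most $CH_m/(Nk^6)$, by (5).

The agents' estimates are conditionally independent, so their variance contributes at most $Cs_k^2H_m/N$. Using $((1-\gamma)a+b)^2\le(1-\gamma)a^2+b^2/\gamma$ and (6), we obtain

$$A_{m+1}\le(1-\gamma)A_m+\frac2\gamma D_m+C\frac{s_k^2}NH_m.$$

Before the consensus steps, the disagreement is at most $CH_m$, by (5). Hence $D_{m+1}\le C\sigma^{2k}H_m$.

Set $W_m=A_m+4D_m/\gamma$. These two bounds and (6) give

$$W_{m+1}\le(1-\gamma)W_m+C_2\frac{s_k^2}N\Big(W_m+\frac{\zeta^2}{L^2}\Big).$$

The absolute constant $C_2$ does not grow with $C_1$. Since $s_k\le1/k$ and $k\ge C_1\sqrt\kappa$, we may assume $C_2s_k^2\le\gamma/2$. Therefore

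$$W_{m+1}\le e^{-\gamma/2}W_m+\frac{C_2\zeta^2}{NL^2}s_{k_m}^2.\tag{7}$$

**Step III: Summation.** The function $k^2s_k$ is nondecreasing for $k\ge3d$, and $k_M/k_m\le2e^{\gamma(M-m)/16}$. Hence $s_{k_m}^2\le16e^{\gamma(M-m)/4}s_{k_M}^2$. Unrolling (7) gives

$$W_M\le e^{-\gamma M/2}W_0+\frac{C\zeta^2}{\gamma NL^2}s_{k_M}^2.$$

The first $M_0$ epochs take at most $T/2$ rounds, so $M\ge M_0\ge T/(12k_0)$. By the maximality of $M$,

$$\frac T2<3\sum_{m=M_0}^Mk_m\le C\kappa k_M.$$

For $T\ge C\kappa k_0$ with $C$ large, it follows that

$$s_{k_M}\le\frac{C\kappa}{T\min\{d,\ln(T/(\kappa d))\}}.$$

Finally, $W_0=\|x^0-x^\star\|^2$, and the error in the theorem equals $A_M+D_M\le W_M$. ∎

## Appendix C. Proof of Lemma 2

For $g_0=0$, take the point mass at zero. Otherwise, scale and rotate so that $g_0=e_1$. Put

$$X=\frac{v^\top g}{v_1},\qquad Z=\varrho^2X,\qquad D=|X-1|,\qquad\tau=s\Big(1+\frac1{\sqrt{d-1}\,|v_1|}\Big).$$

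Then $Y=Zv_1v$ and $\mathbb E[D^2\mid v_1]\le\tau^2$. Given $v$, the variable $Z$ has density

$$p(z)=\frac\nu{|X|}\Big(\frac zX\Big)^{\nu-1}\qquad(0<z/X<1).$$

Define $\mathsf R_{g_0}$ by keeping $v$ uniform and drawing $Z$ from the probability density

$$q(z)=\frac\nu{1+\nu\tau}\Big(z^{\nu-1}\mathbf 1_{(0,1)}(z)+\tfrac12e^{-|z-1|/\tau}\Big).$$

This law does not depend on $g$. By data processing, it suffices to bound $\mathbb E\ln(p(Z)/q(Z))$. Write

$$\ln\frac{p(Z)}{q(Z)}=\Gamma+\ln(1+\nu\tau)-\ln|X|.$$

The second component of $q$ always gives $\Gamma\le1+|Z-1|/\tau$. Also, $|Z-1|\le D+1-\varrho^2$. We now bound $\mathbb E[\Gamma\mid v_1]$.

If $\nu\tau\ge1$, then $\mathbb E[|Z-1|\mid v_1]\le\tau+1/\nu\le2\tau$. Hence $\mathbb E[\Gamma\mid v_1]\le3$.

If $\nu\tau<1$, split into three events.

- On $\{D\le\frac12,\ Z<1\}$, the first component of $q$ gives $\Gamma\le(\nu-1)\ln(1/X)\le2\nu D$. This event contributes at most $2\nu\tau$.
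- The event $\{D\le\frac12,\ Z\ge1\}$ has probability at most $\nu D$ given $v$, and on it $|Z-1|\le D$. It contributes at most $\nu\,\mathbb E[D+D^2/\tau\mid v_1]\le2\nu\tau$.
- On $\{D>\frac12\}$, we have $\Gamma\le2D+6D^2/\tau$. This event contributes at most $8\tau$.

In all cases,

$$\mathbb E[\Gamma\mid v_1]\le12\min\{\nu\tau,1\}\le18\ln(1+\nu\tau).$$

Rotation invariance gives $\mathbb E\ln|X|=\ln\|g\|\ge-2s$. By (1),

$$\mathbb E\ln(1+\nu\tau)\le\nu s+\int_0^1\ln\Big(1+\frac{\nu s}t\Big)dt\le2\nu s+\varphi(\nu s).$$

The relative entropy is therefore at most $19(2\nu s+\varphi(\nu s))+2s\le Cds\ln(e/(ds))$. ∎

Taking $g_0=e_1$ and $g=e_1+b$ or $g=(1+b)e_1$ in Steps II and III of Appendix D gives the bound of Remark 2. The details are at the end of Step III.

## Appendix D. Proof of Theorem 3

We use standard tools: two-point testing [14], bounding mutual information through a reference law [15], [16], and the product structure of interactive transcripts [17].

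**Step I: Instances and reduction.** Put $\lambda=5\mu/4$, $r=\zeta/(2\mu)$ and $n=\lfloor N/2\rfloor$. For $i\le n$, let

$$f_i(x)=\tfrac\lambda2(x-re_1)^\top(I+B_i)(x-re_1).$$

Another $n$ agents hold $\frac\lambda2\|x+re_1\|^2$. If $N$ is odd, the last agent holds $\frac\lambda2\|x\|^2$. We use two families, both with $\|b_i\|\le1/5$:

- the *radial* family, $B_i=b_iI$ with $b_i\in\mathbb R$;
- the *transverse* family, $B_i=e_1b_i^\top+b_ie_1^\top$ with $b_i\perp e_1$.

In both families $\|B_i\|_2=\|B_ie_1\|=\|b_i\|$. All Hessian eigenvalues lie in $[\mu,3\mu/2]$.

Let $\bar B=\frac1N\sum_{i\le n}B_i$ and $\bar b=\frac1N\sum_{i\le n}b_i$. The optimality condition is $x^\star=\bar B(re_1-x^\star)$, and $\|\bar B\|_2\le1/10$. Hence $\|x^\star\|\le r/9$ and $\|\nabla f_i(x^\star)\|\le\frac53\mu r\le\zeta$. These instances are therefore admissible.

For two parameter lists $b,b'$ in the same family,

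$$x^\star(b)-x^\star(b')=(I+\bar B)^{-1}(\bar B-\bar B')\big(re_1-x^\star(b')\big).$$

Consequently,

$$\|x^\star(b)-x^\star(b')\|\ge\tfrac{10}{11}\cdot\tfrac89\,r\|\bar b-\bar b'\|\ge\tfrac45r\|\bar b-\bar b'\|.$$

Give the $b_i$ independent priors. Query points are determined by the earlier transcript, so the likelihood of $\Pi$ is a product with one factor for each $b_i$. The $b_i$ therefore remain independent given $\Pi$.

Let $m_i=\mathbb E\|b_i-\mathbb E[b_i\mid\Pi]\|^2$, and let $b'$ be a conditionally independent copy of $b$ given $\Pi$. Then

$$\mathbb E\|\hat x-x^\star\|^2\ge\tfrac12\mathbb E\|x^\star(b)-x^\star(b')\|^2\ge\frac{16r^2}{25N^2}\sum_{i\le n}m_i.$$

Since $n\ge N/3$, it suffices in each case to find a prior with $m_i\ge c\Psi$.

**Step II: Two-point bounds.** Let the coordinates of each $b_i$ be independent and uniform on $\{0,s\}$. Suppose that, at every query point, flipping one coordinate leaves Hellinger affinity at least $a$ between the two laws of the answer.

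Condition on all other coordinates of all agents, which can only lower the expected posterior variance. By induction over rounds, the two transcript densities satisfy $\int\sqrt{p_0p_1}\ge a^T$. By Cauchy–Schwarz, the expected posterior variance of the chosen coordinate is at least

$$\frac{s^2}2\int\frac{p_0p_1}{p_0+p_1}\ge\frac{s^2}4a^{2T}.\tag{8}$$

In the radial family, an answer is a function of $v$ and $(1+b_i)\varrho^2$. For the ball oracle, we may therefore take

$$a=(1+s)^{-\nu/2}\ge e^{-ds/4}.$$

The choice $s=1/(dT)$ gives $m_i\ge c/(dT)^2$.

For Gaussian directions, $\varrho^2$ has the $\chi^2_d$ law, and we may take

$$a=\Big(\frac{2\sqrt{1+s}}{2+s}\Big)^{\nu}\ge e^{-ds^2/16}.$$

The choice $s=1/(2\sqrt{dT})$ gives $m_i\ge c/(dT)$, which proves part 2.

**Step III: The logarithmic term.** Use the transverse family. Put $\ell=\ln(T/d)>1$ and $s=1/(T\ell)$, and let $b_i$ be uniform on the cube

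$$\Big[-\frac s{\sqrt{d-1}},\frac s{\sqrt{d-1}}\Big]^{d-1}.$$

At every query point $x$, the gradient $g$ satisfies $\|g-g_0\|\le s\|g_0\|$, where $g_0=\lambda(x-re_1)$.

Compare the protocol with one in which agent $i$ receives samples from $\mathsf R_{g_0}$. The law of the latter transcript does not depend on $b_i$. Write $b_{-i}$ for the other agents' parameters. The chain rule and Lemma 2 give

$$I(b_i;\Pi)\le I(b_i;\Pi\mid b_{-i})\le CTds\ln\frac e{ds}=Cd\,\frac{1+\ell+\ln\ell}\ell\le Cd.$$

Gaussian laws maximize differential entropy at a given variance. Therefore

$$(d-1)\ln\frac{2s}{\sqrt{d-1}}-I(b_i;\Pi)\le\frac{d-1}2\ln\frac{2\pi e\,m_i}{d-1}.$$

It follows that $m_i\ge cs^2$. Together with the radial bound of Step II, this proves part 1.

For Remark 2, take $T=k$ and let agent 1 always query $x=re_1+e_1/\lambda$. Its gradient is then $e_1+b_1$ or $(1+b_1)e_1$, of norm at most $6/5$. The Bayes risk of estimating this gradient is $m_1$, which is at least $cs_k^2$ for one of the two priors.

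**Step IV: General oracles.** For probability densities $p,q$, put $\delta_{p,q}(\epsilon)=\int(p-e^\epsilon q)_+$. Direct integration gives the identity (cf. [18])

$$1-\int\sqrt{pq}=\frac14\int_0^\infty\big(\delta_{p,q}(\epsilon)+\delta_{q,p}(\epsilon)\big)e^{-\epsilon/2}\,d\epsilon.$$

Suppose $\widetilde D(g,g')\le\chi\le1/4$. For $\epsilon\ge2d\chi$, we have $2\tanh(\epsilon/d)\ge\min\{\epsilon/d,1\}\ge2\chi$. Hence (2) bounds both $\delta$ terms by

$$\frac{d\chi}\epsilon+Cd\chi\ln\frac1\chi.$$

For smaller $\epsilon$, both terms are at most $1$. The affinity of $\mathsf Q_g$ and $\mathsf Q_{g'}$ is therefore at least $1-Cd\chi\ln(1/\chi)$.

Use the transverse family with the two-point prior of Step II. Flipping one coordinate gives $\widetilde D\le5s/4$ at every query point. Take $s=c_2/(dT\ln(dT))$ with a sufficiently small absolute constant $c_2$. Then $\|b_i\|\le1/5$ and $a^{2T}\ge1/2$. Summing (8) over the $d-1$ coordinates gives

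$$m_i\ge\frac{(d-1)s^2}8\ge\frac c{dT^2\ln^2(dT)}.$$

This proves part 3. ∎

## References

[1] J. Wang and Y. Tang, "Differentially private distributed optimization via the intrinsic randomness of zeroth-order estimators: Sampling geometry, convergence, and privacy guarantees," arXiv:2611.01373, 2026.

[2] Y. Tang, J. Zhang, and N. Li, "Distributed zero-order algorithms for nonconvex multiagent optimization," *IEEE Trans. Control Netw. Syst.*, vol. 8, 2021.

[3] X. Yi, S. Zhang, T. Yang, and K. H. Johansson, "Zeroth-order algorithms for stochastic distributed nonconvex optimization," *Automatica*, vol. 142, 2022.

[4] D. Gupta, M. Razaviyayn, and V. Sharan, "On the inherent privacy of zeroth order projected gradient descent," arXiv:2507.05610, 2025.

[5] Y. Hu, J. Düngler, B. Schölkopf, and A. Sanyal, "LoRA and privacy: When random projections help (and when they don't)," arXiv:2601.21719, 2026.

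[6] S. Rangan and V. K. Goyal, "Recursive consistent estimation with bounded noise," *IEEE Trans. Inf. Theory*, vol. 47, 2001.

[7] A. M. Powell and J. T. Whitehouse, "Error bounds for consistent reconstruction: Random polytopes and coverage processes," arXiv:1405.7094, 2014.

[8] Y. Yi and M. Neykov, "Non-asymptotic bounds for the $\ell_\infty$ estimator in linear regression with uniform noise," arXiv:2108.07630, 2021.

[9] R. L. Smith, "Nonregular regression," *Biometrika*, vol. 81, 1994.

[10] M. C. Campi and S. Garatti, "The exact feasibility of randomized solutions of uncertain convex programs," *SIAM J. Optim.*, vol. 19, 2008.

[11] M. P. Friedlander and M. Schmidt, "Hybrid deterministic-stochastic methods for data fitting," *SIAM J. Sci. Comput.*, vol. 34, 2012.

[12] A. S. Berahas, R. Bollapragada, N. S. Keskar, and E. Wei, "Balancing communication and computation in distributed optimization," *IEEE Trans. Autom. Control*, vol. 64, 2019.

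[13] C. Dwork and A. Roth, "The algorithmic foundations of differential privacy," *Found. Trends Theor. Comput. Sci.*, vol. 9, 2014.

[14] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.

[15] Y. Yang and A. Barron, "Information-theoretic determination of minimax rates of convergence," *Ann. Statist.*, vol. 27, 1999.

[16] M. Raginsky and A. Rakhlin, "Information-based complexity, feedback and dynamics in convex programming," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[17] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar, "An information statistics approach to data stream and communication complexity," *J. Comput. Syst. Sci.*, vol. 68, 2004.

[18] I. Sason and S. Verdú, "$f$-divergence inequalities," *IEEE Trans. Inf. Theory*, vol. 62, 2016.
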